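# Sample Size Limits for Tests of Unmeasured Confounding Based on Monotonic Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When an exposure has a monotonic effect on an outcome, unmeasured confounding between a mediator and the outcome can be tested by checking an inequality within strata. The number of independent subjects this requires is determined up to constant factors. Suppose the exposure, mediator and outcome are binary and a measured covariate takes $k\ge2$ values. For $\varepsilon$ below an absolute constant, detecting all distributions at total variation distance at least $\varepsilon$ from the unconfounded model requires a sample size of order
$$\frac{k}{\varepsilon\log k}+\frac{k}{\varepsilon^{2}\log^{3}k}.$$
The lower bound holds even if the exposure is randomized, the confounder is binary, and all edges other than those from the covariate are positive. It is attained by a test based on traces of powers of the two by two tables, with no assumption on stratum sizes or exposure probabilities. The rate is the same for ordered variables with any fixed numbers of levels. The sharp rate is also obtained for binary variables with a nearly uniform covariate.

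**Keywords:** directed acyclic graphs, minimax testing, moment matching, monotonicity, unmeasured confounding

## 1. Introduction

Wellman (1990) introduced qualitative influences on probabilistic networks. VanderWeele and Robins (2009) used the corresponding notion of a weak monotonic effect to derive inequalities among conditional expectations, and turned one of them into a test for unmeasured mediator-outcome confounding. Their test treats one stratum at a time, for binary variables. They left multiple testing and non-binary variables as open problems. In this paper we determine how far any procedure can improve on their test when there are many strata.

The closest earlier results concern other hypotheses. Canonne et al. (2018) showed that testing conditional *independence* of two binary variables across $k$ strata takes order $\max\{k^{1/2}/\varepsilon^2,\min(k^{7/8}/\varepsilon,k^{6/7}/\varepsilon^{8/7})\}$ observations. Juditsky and Nemirovski (2002) showed that testing positivity of a signal can be almost as hard as estimating it. Blanchard et al. (2018) considered the hypothesis that a $k$-dimensional Gaussian mean lies in an orthant. They placed the Euclidean separation rate between $\{k/(n\log^3k)\}^{1/2}$ and $(k/n)^{1/2}$. Canonne et al. (2022) and Kania et al. (2025) obtained rates, up to logarithms, for null hypotheses that are balls about a given distribution.

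We give matching bounds, logarithms included, for stratified tables with unknown margins. The second term of our rate has the same logarithm as the lower bound of Blanchard et al. The first term governs studies in which the average stratum is small. It shows that the sign of a conditional association is harder to test than its absence, by a power of $k$.

We use moment matching and unbiased estimation of approximating polynomials. These methods were developed by Lepski et al. (1999), Cai and Low (2011), Valiant and Valiant (2011), Jiao et al. (2018) and Wu and Yang (2019). Ferreira Pinto and Harms (2025) used Chebyshev polynomials to test support size with fewer observations than are needed to learn a histogram.

Two further ideas are needed here. The lower bound must be realized by confounding on a signed graph, using priors whose means are controlled. The upper bound must cope with unknown exposure probabilities. For this we observe that a two by two table satisfies the inequality exactly when its eigenvalues are non-negative.

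Section 2 fixes notation and Section 3 gives a motivating example. Section 4 measures departures from the unconfounded model. Section 5 gives the lower bound and Section 6 a test that attains it. Section 7 treats balanced strata and non-binary variables, and Section 8 concludes. Proofs are in Appendix A, except that the confounded models are constructed in Appendix B.

## 2. Notation and Directed Acyclic Graphs

We interpret causal directed acyclic graphs through non-parametric structural equations with independent errors (Pearl, 1995). A parent $A$ of $Y$ has a *weak positive monotonic effect* on $Y$ if $P(Y\ge y\mid A=a,\text{other parents})$ is non-decreasing in $a$, for all $y$ and all values of the other parents. The edge is then called positive.

Let $G_0$ be the graph with edges
$$Q\to A,\quad Q\to R,\quad Q\to Y,\quad A\to R,\quad R\to Y,\quad U\to Y,\quad A\xrightarrow{+}Y,$$
and let $G_1$ be $G_0$ with the edge $U\to R$ added. The variable $U$ is unmeasured. Let $\mathcal M_0$ and $\mathcal M_1$ be the sets of distributions of $(Q,A,R,Y)$ that arise from $G_0$ and $G_1$.

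The covariate $Q$ takes values in $\{1,\dots,k\}$. Unless stated otherwise, $A$, $R$ and $Y$ take values in $\{0,1\}$. A *stratum* is a value $s$ of $S=(R,Q)$. A *test* is a possibly randomized decision rule based on $n$ independent copies of $(Q,A,R,Y)$.

We write $d$ for total variation distance and $x^-=\max(-x,0)$. The letters $c$ and $C$ denote positive absolute constants. Put
$$L=\log(ek),\qquad \rho(n,k)=\frac{k}{nL}+\sqrt{\frac{k}{nL^{3}}}.$$

## 3. Motivating Example

**Example 1.** In the example of VanderWeele and Robins (2009), $A$ is smoking, $R$ is hypercholesterolemia and $Y$ is cardiovascular disease. Under $G_0$, their Proposition 4 shows that $E[Y\mid A=a,R=r,Q=q]$ is non-decreasing in $a$. A decrease in some stratum is therefore evidence for the edge $U\to R$, and they compare the two proportions in a stratum by a normal approximation.

For $G_0$ to be credible, $Q$ must contain all common causes of smoking and the other variables. If $Q$ cross-classifies age, sex, occupation, clinic and so on, then $k$ may be comparable to $n$, and most strata will contain very few subjects. One would like to pool evidence across strata. However, the null hypothesis allows large positive effects in some strata, and these can conceal negative associations in others.

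## 4. On the Size of a Departure from Monotonicity

For a non-negative table $x=(x_{ay})_{a,y\in\{0,1\}}$ define
$$w(x)=\sum_{a,y}x_{ay},\qquad \Delta(x)=x_{00}x_{11}-x_{01}x_{10},\qquad v(x)=\frac{\Delta(x)^-}{w(x)},$$
with $v(0)=0$. Let $p_s$ be the table of probabilities $P(S=s,A=a,Y=y)$.

**Definition 1.** The *violation* of $P$ is $V(P)=\sum_s v(p_s)=E[\mathrm{Cov}(A,Y\mid R,Q)^-]$.

Note that $V(P)\le1/4$.

**Proposition 1.** *We have $P\in\mathcal M_0$ if and only if $V(P)=0$. Moreover, $V(P)/2\le d(P,\mathcal M_0)\le 2V(P)$.*

The inequality in Example 1 is thus the only testable implication of $\mathcal M_0$, and $V$ is equivalent to the distance from that model. The obvious way to handle many strata is to combine exact tests by a Bonferroni correction. This needs at least order $k\log k$ subjects, however large the violation.

**Proposition 2.** *Suppose a non-randomized test is applied to the data of each stratum, with level at most $\alpha/(2k)$ conditional on the exposures in that stratum. If $Q$ is uniform and $n\le k\log_2(2k/\alpha)/(2e)$, then the probability that any of these tests rejects is at most $\alpha/2$.*

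## 5. A Lower Bound for Every Test

Let $\mathcal M_1^+\subset\mathcal M_1$ consist of the distributions generated as follows:

- $A$ and $U$ are fair coins, and $A$, $U$ and $Q$ are independent;
- $P(R=1\mid a,u,q)=(1+a+u)/4$;
- $P(Y=1\mid a,r,u,q)$ is non-decreasing in each of $a$, $r$ and $u$.

Define $\mathcal M_0^+\subset\mathcal M_0$ in the same way, but with $P(R=1\mid a,u,q)=(3+2a)/8$. In these models the exposure is randomized, the law of $(A,R)$ is known, and all edges among $A,U,R,Y$ are positive.

Let $\pi_0$ and $\pi_1$ be distributions of $(A,R,Y)$ with this law of $(A,R)$. Under $\pi_0$ let $P(Y=1\mid a,r)=(1+2r)/4$, and under $\pi_1$ let $Y=A$. Then $\pi_1\le4\pi_0$. For $\lambda>0$ and $\theta\in[-\lambda/24,\infty)^k$ define
$$P_\theta(q,a,r,y)=\frac{\lambda\pi_0(a,r,y)+\theta_q\pi_1(a,r,y)}{\Sigma_\theta},\qquad \Sigma_\theta=\sum_q(\lambda+\theta_q).$$

**Lemma 1.** *Every $P_\theta$ belongs to $\mathcal M_1^+$. If all $\theta_q\ge0$, then $P_\theta$ also belongs to $\mathcal M_0^+$. In general, $V(P_\theta)=\frac{15}{64}\sum_q\theta_q^-/\Sigma_\theta$.*

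The next lemma is a version of the moment-matching device used by Juditsky and Nemirovski (2002) and Blanchard et al. (2018). The additional feature is the bound on the mean. We need it because the strata that conceal a violation also use up probability.

**Lemma 2.** *For each integer $m\ge1$ there are random variables $\xi_0\in[0,4m^2]$ and $\xi_1\in\{-1\}\cup[0,4m^2]$ whose first $m$ moments agree, and for which $P(\xi_1=-1)\ge1/3$ and $E[\xi_1+1]\le6$.*

**Lemma 3.** *Let $k\ge100$ and $\lambda=400n/k$. Let $m\ge1$ be an integer and let $0<\delta\le\lambda/24$. Put*
$$H=4m^2\delta,\qquad \zeta=\frac em\min(16H^2/\lambda,\,4H),$$
*and suppose that $\zeta\le1/2$ and $k\zeta^{m/2}\le1/100$. Suppose a test rejects with probability at most $\alpha$ under $P_\theta$ for every $\theta\in[0,H]^k$. Then for some $\theta\in[-\delta,H]^k$ with $V(P_\theta)\ge\delta/(700\lambda)$, it rejects with probability at most $\alpha+1/10$.*

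These lemmas give the main lower bound.

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. For all $n,k\ge1$, every test of level $\alpha$ on $\mathcal M_0^+$ has power at most $\alpha+1/10$ at some $P\in\mathcal M_1^+$ with*
$$V(P)\ge c\min\{1,\rho(n,k)\}.$$

## 6. A Test that Attains the Bound

For a polynomial $F$ in the four entries of a table, let $\widetilde F(N)$ be the result of replacing each power $x_{ay}^j$ by $N_{ay}(N_{ay}-1)\cdots(N_{ay}-j+1)$. This is the usual unbiased estimator for Poisson counts.

**Lemma 4.** *Let $F$ be a real polynomial of degree at most $j$, and let $N$ be a table of independent Poisson counts with means $x$. Let $\eta>0$ satisfy $\eta^2\ge2jw(x)$. Suppose that $|F(z)|\le M$ for all complex tables $z$ with $\max_{a,y}|z_{ay}-x_{ay}|\le\eta$. Then $E\widetilde F(N)=F(x)$ and $E\widetilde F(N)^2\le16M^2$.*

Let $T_D$ be the Chebyshev polynomial of degree $D\ge1$. For $B>0$ put
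$$f_B(\mu)=\frac{B}{2D^2}\{T_D(1-2\mu/B)-1\}.$$
This polynomial is nearly zero on $[0,B]$ and is at least $|\mu|$ for negative $\mu$. We apply it to the table itself, regarded as a matrix.

**Lemma 5.** *Let $F(z)=\operatorname{tr}f_B(z)$ and $b=2B/D^2$, and suppose that $w(x)\le B$. Then $F(x)\ge v(x)-b$. If $\Delta(x)\ge0$, then $F(x)\le0$. For $N$ as in Lemma 4,*
$$E\widetilde F(N)^2\le16b^2\{11+8(2D/B)^{1/2}\}^{2D}.$$

For instance, $D=2$ gives
$$\widetilde F(N)=\frac{N_{00}(N_{00}-1)+N_{11}(N_{11}-1)+2N_{01}N_{10}}{B}-N_{00}-N_{11}.$$
No proportion is computed, so strata containing only exposed subjects, or no subjects, need no special treatment.

We now define the test. Fix $\gamma\in(0,1)$ and put
$$\Lambda=\log(80k^{3/2}/\gamma),\qquad D=\lceil L/12\rceil,$$
$$\sigma^2=\frac{2048k\Lambda^2+288n\Lambda}{D^4},\qquad \tau=200\sigma\sqrt{k/\gamma}.$$

1. Draw two independent Poisson numbers with mean $n/4$. If their sum exceeds $n$, do not reject. Otherwise take disjoint pilot and main samples of these sizes. Let $X_s$ and $N_s$ be their tables of counts in stratum $s$, and put $\hat w_s=w(X_s)$.
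2. Call $s$ *light* if $\hat w_s\le9\Lambda$. For a light stratum put $F_s(z)=\operatorname{tr}f_{16\Lambda}(z)$.
3. For any other stratum put $h_s=3(\hat w_s\Lambda)^{1/2}$. If $\Delta(X_s)<-4h_s\hat w_s$, reject at once. If $\Delta(X_s)>4h_s\hat w_s$, put $F_s=0$. In the remaining case put $F_s(z)=f_{8h_s}\{\Delta(z)/\hat w_s\}$.
4. Reject if $Z=\sum_s\widetilde F_s(N_s)$ exceeds $\tau$.

**Proposition 4.** *There is a constant $C_\gamma$, depending only on $\gamma$, such that the following holds for all $n,k\ge1$. The test rejects with probability at most $\gamma/\sqrt k$ if $V(P)=0$. It rejects with probability at least $1-\gamma/\sqrt k$ if $V(P)\ge C_\gamma\rho(n,k)$.*

Solving $\rho(n,k)\asymp\varepsilon$ in Propositions 3 and 4 gives the sample size.

**Corollary.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $k$ and all $0<\varepsilon\le\varepsilon_0$. Consider testing $\mathcal M_0$ against $\{P\in\mathcal M_1:V(P)\ge\varepsilon\}$ with both error probabilities at most $1/3$. The least $n$ for which this is possible is within absolute constant factors of*
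$$\frac{k}{\varepsilon L}+\frac{k}{\varepsilon^2L^3}.$$
*By Proposition 1, the same is true with $d(P,\mathcal M_0)$ in place of $V(P)$.*

**Example 1 (Revisited).** Fix a small $\varepsilon$. Exact tests with a Bonferroni correction need at least order $k\log k$ subjects. Pooling reduces this to order $k/\log k$, so confounding can be detected even when most strata are empty. No further reduction in order is possible. Randomizing the exposure would not change this, nor would knowing the signs of the edges $A\to R$, $U\to R$, $U\to Y$ and $R\to Y$. By contrast, if smoking were known to have no direct effect, the null hypothesis would be a conditional independence and order $k^{7/8}$ subjects would suffice (Canonne et al., 2018).

## 7. Balanced Strata and Non-Binary Variables

When $n$ is much smaller than $kL$, the proof of Proposition 3 uses strata of very unequal sizes. We now find the rate when such strata are excluded. Call $P$ *balanced* if $1/(2k)\le P(Q=q)\le2/k$ for every $q$. Put
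$$\rho_b(n,k)=\begin{cases}\big[\min\{1,\ \log(ekL/n)/L\}\big]^2,& n\le kL,\\[3pt] \{k/(nL^3)\}^{1/2},& n> kL.\end{cases}$$

**Proposition 5.** *Suppose that all distributions, null and alternative, are required to be balanced. Then Proposition 3 holds with $\rho_b$ in place of $\rho$, and some test has the properties in Proposition 4 with $\rho_b$ in place of $\rho$.*

For fixed small $\varepsilon$ and large $k$, the required sample size therefore lies between $k^{1-C\sqrt\varepsilon}$ and $k^{1-c\sqrt\varepsilon}$. Balance saves a power of $k$, but that power tends to zero with $\varepsilon$.

Finally, let $A$, $R$ and $Y$ take $\ell_A$, $\ell_R$ and $\ell_Y$ ordered values, with each of these numbers at least two. Define $\mathcal M_0$ and $\mathcal M_1$ from $G_0$ and $G_1$ as before.

**Proposition 6.** *Every test of level $\alpha$ on $\mathcal M_0$ has power at most $\alpha+1/10$ at some $P\in\mathcal M_1$ with $d(P,\mathcal M_0)\ge c\min\{1,\rho(n,k)\}$. Conversely, for each $\gamma\in(0,1)$ there is a test of level $\gamma$ with power at least $1-\gamma$ whenever $d(P,\mathcal M_0)\ge C'\rho(n,k)$. Here $C'$ depends only on $\gamma,\ell_A,\ell_R$ and $\ell_Y$.*

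Proposition 4 also applies to binary $A$ and $R$ with an outcome in $[0,1]$, where $V(P)=E[\mathrm{Cov}(A,Y\mid R,Q)^-]$. One replaces $Y$ by a Bernoulli variable with mean $Y$, which preserves these covariances.

## 8. Concluding Remarks

We have found the order of the sample size needed to detect mediator-outcome confounding through a weak monotonic effect. The results concern confounding that moves the observed distribution away from $\mathcal M_0$. By Proposition 1, confounding that leaves $V(P)=0$ cannot be detected at any sample size.

Our constants are large, and the test would need calibration before use in a study of ordinary size. We have not determined the optimal dependence on the numbers of levels in Proposition 6. Nor have we determined the rate in total variation for a continuous outcome.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Under $G_0$, the variable $U$ is independent of $(Q,A,R)$. Thus $P(Y=1\mid a,r,q)$ is an average of $P(Y=1\mid a,r,q,u)$ with weights that do not depend on $a$. It is therefore non-decreasing in $a$, and $V(P)=0$.

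Conversely, suppose $V(P)=0$. Take $U$ constant and factor $P$ in the order $Q,A,R,Y$. Where an exposure level has probability zero in a stratum, give it the same conditional law of $Y$ as the other level. The edge $A\to Y$ is then positive, so $P\in\mathcal M_0$.

If $\Delta(x)<0$, add $v(x)$ to both diagonal entries and subtract it from the other two. This increases $\Delta$ by $v(x)w(x)$, to zero. The entries remain non-negative because $v(x)\le x_{01}x_{10}/w(x)$. Doing this in every stratum gives $d(P,\mathcal M_0)\le2V(P)$.

For the other inequality, note that
$$\frac{\partial}{\partial x_{11}}\frac{\Delta}{w}=\frac{(x_{00}+x_{01})(x_{00}+x_{10})}{w^2}\in[0,1].$$
By symmetry, the other partial derivatives are also at most one in absolute value. Hence
$$|v(x)-v(x')|\le\|x-x'\|_1,\tag{1}$$
and $V(P)\le2d(P,P')$ for every $P'\in\mathcal M_0$.

### A.2 Proof of Proposition 2

One null distribution makes the outcomes in a stratum fair coins, independent of the exposures. With $i$ subjects, every outcome sequence then has probability $2^{-i}$. A rejection therefore requires $i\ge j=\lceil\log_2(2k/\alpha)\rceil$. The probability that some value of $Q$ occurs at least $j$ times is at most
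$$k\binom njk^{-j}\le k\Big(\frac{en}{kj}\Big)^j\le k2^{-j}\le\frac\alpha2.$$

### A.3 Proof of Lemma 2

Let
$$J(\phi)=\Big(\frac{\sin m\phi}{\sin\phi}\Big)^2=\sum_{|j|<m}(m-|j|)e^{2ij\phi}$$
be the Fejér kernel. The mean of $J$ over $[0,\pi)$ is $m$. The mean of $J^2$ is $\kappa=m(2m^2+1)/3$, which lies in $[2m^3/3,m^3]$.

Put $\phi_j=j\pi/(6m)$ for $0\le j<6m$. The points with odd $j$ form an equally spaced grid of size $3m$ modulo $\pi$, as do the points with even $j$. Averaging over either grid gives the exact mean of any polynomial in $e^{\pm2i\phi}$ of degree less than $3m$. In particular, the weights $J(\phi_j)^2/(3m\kappa)$ sum to one on each grid.

Draw $\phi$ with these weights, from the odd grid for $\xi_0$ and from the even grid for $\xi_1$. In both cases let the variable be $4m^2\sin^2\phi-1$. For $l\le m$, the function $J^2\sin^{2l}\phi$ has degree at most $3m-2$. The first $m$ moments therefore agree.

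For $j\ne0$, concavity gives $\sin\phi_j\ge\sin\{\pi/(6m)\}\ge1/(2m)$. This proves the claims about the supports. The point $\phi_0=0$ has weight $m^4/(3m\kappa)\ge1/3$. Finally, $J^2\sin^2\phi\le J$, so $E[\xi_1+1]\le4m^2\cdot m/\kappa\le6$.

### A.4 Proof of Lemma 3

Under prior $i\in\{0,1\}$, let $\theta_1,\dots,\theta_k$ be independent copies of $\delta\xi_i$. Given $\theta$, observe independent Poisson counts with means $\lambda\pi_0(a,r,y)+\theta_q\pi_1(a,r,y)$. Let $\Pi_i$ be the marginal law of the eight counts belonging to one value of $q$.

*The priors are indistinguishable.* As a reference measure take the Poisson law with means $\nu=\lambda\pi_0+H\pi_1$. Since $\pi_1\le4\pi_0$,
$$\beta:=\sum_{a,r,y}\frac{\pi_1^2}{\nu}\le\frac1{\lambda/4+H}.$$
Let $g_t$ be the likelihood ratio, with respect to this reference, of the Poisson law with means $\lambda\pi_0+t\pi_1$. The Poisson generating function gives
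$$E_\nu[g_tg_{t'}]=\exp\{\beta(t-H)(t'-H)\}.$$
Expanding the exponential yields
$$\Big\|\frac{d\Pi_0}{d\nu}-\frac{d\Pi_1}{d\nu}\Big\|_2^2=\sum_{j\ge0}\frac{\beta^j}{j!}\big\{E(\delta\xi_0-H)^j-E(\delta\xi_1-H)^j\big\}^2,$$
where $\nu$ also denotes the reference law.

The terms with $j\le m$ vanish. For the others, use $|\delta\xi_i-H|\le2H$, $4\beta H^2\le m\zeta/e$ and $j!\ge(m/e)^j$. The sum is then at most $4\sum_{j>m}\zeta^j\le4\zeta^m$. Hence $d(\Pi_0,\Pi_1)\le\zeta^{m/2}$, and the laws of the complete arrays of counts differ by at most $1/100$.

*Passage to a fixed sample size.* Given $\theta$, the total count is Poisson with mean $\Sigma_\theta\ge200n$. By Chebyshev's inequality it is less than $n$ with probability at most $1/100$. Given the total, the counted subjects in random order are an independent sample from $P_\theta$.

Apply the given test to the first $n$ subjects, and do not reject if there are fewer than $n$. This procedure rejects with probability at most $\alpha$ under prior $0$, and hence at most $\alpha+1/100$ under prior $1$. The power of the original test, averaged over prior $1$, is therefore at most $\alpha+2/100$.

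*The violation is large.* Under prior $1$, Hoeffding's inequality shows that at least $k/6$ coordinates equal $-\delta$, except with probability $e^{-k/18}\le1/100$. Markov's inequality shows that $\sum_q(\theta_q+\delta)\le600k\delta$, except with probability $1/100$. When both events occur, $\Sigma_\theta\le26k\lambda$, and Lemma 1 gives
$$V(P_\theta)\ge\frac{15}{64}\cdot\frac{k\delta/6}{26k\lambda}\ge\frac{\delta}{700\lambda}.$$
If the power exceeded $\alpha+1/10$ at every such $\theta$, its average would be at least $\alpha+8/100$. This is a contradiction.

### A.5 Proof of Proposition 3

Suppose first that $k\ge100$. In Lemma 3 take $m=\lceil2\log(100k)\rceil\le11L$ and $\delta=H/(4m^2)$, where
$$H=\min\Big\{\frac{m^2\lambda}{6},\ \frac{\max(m,\sqrt{\lambda m})}{32}\Big\}.$$
Then $\delta\le\lambda/24$. Either $4H\le m/8$ or $16H^2/\lambda\le m/64$. Thus $\zeta\le e/8<1/e$ and $k\zeta^{m/2}\le1/100$. Also
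$$\frac\delta\lambda=\min\Big\{\frac1{24},\ \frac1{128}\max\Big(\frac1{\lambda m},\frac1{\sqrt{\lambda m^3}}\Big)\Big\}\ge c\min\{1,\rho(n,k)\}.$$
The result follows from Lemmas 1 and 3.

Suppose now that $k<100$, and put $\eta=1/(25\sqrt n)$. Compare $\theta\equiv0$ with $\theta\equiv-\lambda\eta/(1+\eta)$. In both cases $Q$ is uniform and independent of $(A,R,Y)$. The latter has law $\pi_0$ in the first case and $(1+\eta)\pi_0-\eta\pi_1$ in the second.

The chi-squared divergence between these laws is at most $3\eta^2$. The two samples therefore differ in total variation by at most $\frac12\{(1+3\eta^2)^n-1\}^{1/2}<1/10$. The second distribution has $V=15\eta/64$, whereas $\min\{1,\rho(n,k)\}\le20/\sqrt n$. This proves the result.

### A.6 Proof of Lemma 4

Index the four cells by $i$. Under the substitution defining $\widetilde F$, the generating function $e^{t\cdot x}$ becomes $\prod_i(1+t_i)^{N_i}$, which has expectation $e^{t\cdot x}$. This proves unbiasedness. With $\beta$ ranging over multi-indices, we also have
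$$E\prod_i\{(1+t_i)(1+t_i')\}^{N_i}=\exp\sum_ix_i(t_i+t_i'+t_it_i')=\sum_\beta\frac{x^\beta}{\beta!}\,\partial^\beta e^{t\cdot x}\,\partial^\beta e^{t'\cdot x}.$$
Comparing coefficients gives the standard identity
$$E\widetilde F(N)^2=\sum_{|\beta|\le j}\frac{x^\beta}{\beta!}\{\partial^\beta F(x)\}^2.$$
Cauchy's estimate gives $|\partial^\beta F(x)|\le\beta!\,M\eta^{-|\beta|}$. Since $\beta!\le j^{|\beta|}$ and $x^\beta\le w(x)^{|\beta|}$, the sum is at most $M^2\sum_\beta2^{-|\beta|}=16M^2$.

### A.7 Proof of Lemma 5

We use three properties of $f_B$:
$$-B/D^2\le f_B(\mu)\le0\quad(0\le\mu\le B),\tag{2}$$
$$f_B(\mu)\ge|\mu|\quad(\mu\le0),\tag{3}$$
$$|f_B(\mu)|\le(B/D^2)(3+4|\mu|/B)^D\quad(\mu\in\mathbb C).\tag{4}$$
Property (2) holds because $|T_D|\le1$ on $[-1,1]$. Property (3) follows from $T_D(\cosh\phi)=\cosh D\phi$ and $\cosh D\phi-1\ge D^2(\cosh\phi-1)$. Property (4) follows from $|T_D(t)|\le(2|t|+1)^D$, which is immediate from the recurrence $T_{j+1}=2tT_j-T_{j-1}$.

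The matrix $x$ has real eigenvalues $\mu_1\ge\mu_2$, because the discriminant $(x_{00}-x_{11})^2+4x_{01}x_{10}$ is non-negative. Its trace is non-negative and its row sums are at most $w(x)$. Hence
$$|\mu_2|\le\mu_1\le w(x)\le B.$$
Also $\mu_1\mu_2=\Delta(x)$ and $F(x)=f_B(\mu_1)+f_B(\mu_2)$.

If $\Delta(x)\ge0$, both eigenvalues lie in $[0,B]$, and (2) gives $-b\le F(x)\le0$. If $\Delta(x)<0$, then $\mu_2=\Delta(x)/\mu_1\le-v(x)$. In this case (2) and (3) give $F(x)\ge v(x)-b$.

Apply Lemma 4 with $j=D$ and $\eta=(2DB)^{1/2}$. A complex table within $\eta$ of $x$ has eigenvalues of modulus at most $2(B+\eta)$. By (4), we may take $M=b(11+8\eta/B)^D$.

### A.8 Proof of Proposition 4

We first analyze the test as though subjects were always available in step 1. Then $X_s$ and $N_s$ are independent Poisson tables with means $x_s=np_s/4$. Write $w_s=w(x_s)$. We have $\sum_sw_s=n/4$ and $\sum_sv(x_s)=nV(P)/4$. Note that $D\le L\le\Lambda$.

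*The pilot sample.* By Bernstein's inequality, a Poisson variable with mean $\mu$ differs from $\mu$ by more than $\sqrt{2\mu\Lambda}+\Lambda$ with probability at most $2e^{-\Lambda}$. Apply this to the four cells and the total of each pilot table. All of these bounds hold except with probability $20ke^{-\Lambda}=\gamma/(4\sqrt k)$. We now condition on a pilot sample for which they hold. In particular,
$$|\hat w_s-w_s|\le w_s/4+3\Lambda.\tag{5}$$

*Light strata.* By (5), $w_s\le16\Lambda$. Lemma 5 therefore applies with $B=16\Lambda\ge2D$. Put $b_s=32\Lambda/D^2$.

*Other strata.* By (5), $\hat w_s/2\le w_s\le2\hat w_s$. Every cell of $X_s$ is then within $h_s$ of the corresponding cell of $x_s$, and $h_s\le\hat w_s$. For any complex table $z$ within $h_s$ of $x_s$,
$$|\Delta(z)-\Delta(x_s)|\le h_sw_s+2h_s^2\le4h_s\hat w_s.\tag{6}$$
Take $z=X_s$. We see that an immediate rejection implies $\Delta(x_s)<0$, and that $F_s=0$ is chosen only when $\Delta(x_s)>0$. In the remaining case, $|\Delta(x_s)|/\hat w_s\le8h_s$.

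Put $b_s=8h_s/D^2$. In the remaining case, (2) and (3) give $F_s(x_s)\ge v(x_s)/2-b_s$. They also give $F_s(x_s)\le0$ when $\Delta(x_s)\ge0$. Lemma 4 applies with $j=2D$ and $\eta=h_s$, because $h_s^2=9\hat w_s\Lambda\ge4Dw_s$. By (4) and (6), we may take $M=9^Db_s$.

*The sum.* Suppose there is no immediate rejection. Then every stratum satisfies
$$E\widetilde F_s(N_s)\ge v(x_s)/2-b_s,\qquad E\widetilde F_s(N_s)^2\le16\cdot361^Db_s^2,$$
and $E\widetilde F_s(N_s)\le0$ if $\Delta(x_s)\ge0$.

We have $b_s^2\le(1024\Lambda^2+1152w_s\Lambda)/D^4$, so $\sum_sb_s^2\le\sigma^2$. Thus $\sum_sb_s\le\sqrt{2k}\,\sigma\le\tau$. Also $361^D\le361\sqrt{ek}\le600\sqrt k$. Since the strata are independent,
$$EZ\ge nV(P)/8-\tau,\qquad \operatorname{Var}Z\le9600\sqrt k\,\sigma^2\le\frac{\gamma\tau^2}{4\sqrt k}.\tag{7}$$

If $V(P)=0$, there is no immediate rejection and $EZ\le0$. By Chebyshev's inequality and the bound for the pilot sample, the rejection probability is at most $\gamma/(2\sqrt k)$.

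If $V(P)\ge24\tau/n$, then either there is an immediate rejection or $EZ\ge2\tau$. The probability of not rejecting is likewise at most $\gamma/(2\sqrt k)$. Since $D\ge L/12$, and $\Lambda/L$ is bounded in terms of $\gamma$, we have $24\tau/n\le C_\gamma\rho(n,k)$ for a suitable $C_\gamma$.

*The first step.* The Poisson sample sizes sum to more than $n$ with probability at most $2/n$. This event cannot cause a rejection, so it affects only the power. The claim about power is vacuous unless $C_\gamma\rho(n,k)\le1/4$. In that case $n\ge4C_\gamma k/L\ge2C_\gamma\sqrt k$. Taking $C_\gamma\ge2/\gamma$ makes $2/n\le\gamma/(2\sqrt k)$, which completes the proof.

### A.9 Proof of Proposition 5

*Lower bound.* For $k<100$, the two distributions in A.5 are balanced and $\rho_b\le25/\sqrt n$, so that argument applies.

Now let $k\ge100$. If $n>kL$, the choices in A.5 have $\lambda\ge m$ and $H\le\lambda/32$. All the distributions used there are then balanced, and $\min(1,\rho)\ge\rho_b$.

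If $n\le kL$, put $\omega=\log(ekL/n)\ge1$. In Lemma 3 take
$$H=\frac nk=\frac\lambda{400},\qquad m=\lceil20L/\omega\rceil,\qquad \delta=\frac H{4m^2}.$$
All the distributions used are again balanced. Since $H=Le^{1-\omega}$ and $\omega\le e^{\omega/2}$,
$$\zeta\le\frac{eH}{25m}\le\frac{e^2\omega e^{-\omega}}{500}\le\frac12e^{-\omega/2}.$$
Hence $k\zeta^{m/2}\le ke^{-5L}\le1/100$. Finally, $\delta/\lambda=1/(1600m^2)\ge c\rho_b$.

*Upper bound.* If $n>kL$, then $\rho\le2\rho_b$ and Proposition 4 applies.

Let $n\le kL$, with $\omega$ as above. If $L<14\omega$, then $\rho_b\ge1/196$. The claim about power is then vacuous for large $C_\gamma$, and we use the test that never rejects. Otherwise put
$$D=\lfloor L/(14\omega)\rfloor\ge\frac{L}{28\omega},\qquad B=\frac nk,\qquad \sigma^2=\frac{8kB^2}{D^4},\qquad\tau=200\sigma\sqrt{k/\gamma}.$$
Use the test of Section 6 with $F_s=\operatorname{tr}f_B$ in every stratum, ignoring the pilot sample.

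Balance gives $w_s\le B$, so Lemma 5 applies. Because $D\le L$ and $B\le L$,
$$\{11+8(2D/B)^{1/2}\}^{2D}\le(529L/B)^D\le e^{7\omega D}\le\sqrt{ek}.$$
Thus (7) holds, and $EZ\le0$ when $V(P)=0$. Moreover $\tau/n=200(8/\gamma)^{1/2}D^{-2}$, which is at most a constant depending on $\gamma$ times $\rho_b$. The argument following (7) now applies.

It remains to bound the loss $2/n$ in step 1. Since $\omega\le L/14$, we have $n\ge k^{13/14}$. Since $\rho_b\ge L^{-2}$, the claim about power is vacuous unless $L^2\ge4C_\gamma$. For large $C_\gamma$ this forces $k$ to be large enough that $2/n\le\gamma/(2\sqrt k)$.

### A.10 Proof of Proposition 6

Fix exposure levels $a<a'$ and a level $y$ of $Y$ other than the lowest. Let $x_s^{aa'y}$ be the table of probabilities that $S=s$, that $A$ equals $a$ or $a'$, and that $Y<y$ or $Y\ge y$. Put $V_{aa'y}=\sum_sv(x_s^{aa'y})$, and let $K$ be the number of triples $(a,a',y)$.

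As in A.1, $P\in\mathcal M_0$ if and only if all $V_{aa'y}$ vanish. For the converse direction, an exposure level of probability zero in a stratum receives the conditional law of a nearest level of positive probability. We claim that
$$\tfrac12\max V_{aa'y}\le d(P,\mathcal M_0)\le2\ell_AK\max V_{aa'y}.\tag{8}$$
The first inequality follows from (1).

For the second, fix a stratum $s$. For each level with $w_a=P(A=a,S=s)>0$, let $F_a(y)=P(Y\ge y\mid a,s)$. Process these levels in decreasing order of $w_a$. Let $F_a^*(y)$ be the point nearest to $F_a(y)$ in the interval
$$\Big[\max_{b<a}F_b^*(y),\ \min_{b>a}F_b^*(y)\Big],$$
where $b$ ranges over the levels already processed. An empty maximum is $0$ and an empty minimum is $1$. By induction, the interval is non-empty, each $F_a^*$ is a survivor function, and $F_a^*(y)$ is non-decreasing in $a$.

If $F_a^*(y)>F_a(y)$, then $F_a^*(y)=F_b^*(y)$ for some $b<a$ processed earlier. Since $w_b\ge w_a$,
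$$w_a|F_a^*(y)-F_a(y)|\le w_a\{F_a(y)-F_b(y)\}^-+w_b|F_b^*(y)-F_b(y)|.$$
The first term on the right is at most $2v(x_s^{bay})$. The case $F_a^*(y)<F_a(y)$ is symmetric. Iterating this inequality uses each pair of levels at most once, so
$$w_a|F_a^*(y)-F_a(y)|\le2\sum_{b<b'}v(x_s^{bb'y}).$$
Replacing each $F_a$ by $F_a^*$ gives a member of $\mathcal M_0$. Summing the last display over $a$, $y$ and $s$ proves (8).

For the lower bound, place the distributions of Proposition 3 on the two lowest levels of $A$, $R$ and $Y$. Extend their structural equations constantly to higher levels of the parents. Then apply the first inequality in (8).

For the upper bound, apply Proposition 4 to each triple, with $\gamma/K$ in place of $\gamma$. Subjects with $A\notin\{a,a'\}$ are put in one extra stratum and assigned a constant outcome. This gives at most $2\ell_Rk$ strata, and $\rho(n,\ell_Rk)\le\ell_R\,\rho(n,k)$. Reject if any of the $K$ tests rejects. The level is at most $\gamma$, and the second inequality in (8) gives the stated power.

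## Appendix B. The Confounded Models

This appendix proves Lemma 1. Put $t_q=\theta_q/(\lambda+\theta_q)$, so that $-1/23\le t_q<1$. Under $P_\theta$, the covariate $Q$ is independent of $(A,R)$, with $P(Q=q)=(\lambda+\theta_q)/\Sigma_\theta$. Furthermore,
$$P_\theta(Y=1\mid a,r,q)=(1-t_q)\frac{1+2r}{4}+t_qa.\tag{9}$$
The probability $P(A=1\mid r,q)$ is $3/8$ or $5/8$. Thus $\mathrm{Cov}(A,Y\mid r,q)=15t_q/64$, which gives the formula for $V$.

Let $A$, $U$ and $Q$ be independent, with $A$ and $U$ fair coins. Let $P(R=1\mid a,u,q)=(1+a+u)/4$. Then $P(R=1\mid a)=(3+2a)/8$, as required, and Bayes' rule gives
$$E[U\mid a,r,q]=\frac{6-a+4r}{15}.\tag{10}$$

If $t_q\ge0$, define $P(Y=1\mid a,r,u,q)$ to be the right side of (9). This is non-decreasing in $a$ and $r$, and it does not involve $u$.

If $t_q<0$, define
$$P(Y=1\mid a,r,u,q)=(1+|t_q|)\frac{1+2r}{4}+|t_q|(15u-6-4r).$$
This expression does not involve $a$ and is increasing in $u$. Its coefficient of $r$ is $(1-7|t_q|)/2$, which is positive. Its values lie between $(1-23|t_q|)/4\ge0$ and $(3+23|t_q|)/4\le1$. By (10), its conditional mean given $(a,r,q)$ is (9). Hence $P_\theta\in\mathcal M_1^+$.

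If every $t_q$ is non-negative, the equation for $Y$ never involves $U$. The equation for $R$ can then be replaced by its average over $U$ without changing the observed distribution. Hence $P_\theta\in\mathcal M_0^+$.

## References

G. Blanchard, A. Carpentier, and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 12, 2018.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing conditional independence of discrete distributions. In *Symposium on Theory of Computing*, 2018.

C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In *Conference on Learning Theory*, 2022.

R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. In *Symposium on Theory of Computing*, 2025.

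J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 2018.

A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30, 2002.

L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82, 1995.

G. Valiant and P. Valiant. The power of linear estimators. In *Foundations of Computer Science*, 2011.

T. J. VanderWeele and J. M. Robins. Properties of monotonic effects on directed acyclic graphs. *Journal of Machine Learning Research*, 10:699–718, 2009.

M. P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44:257–303, 1990.

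Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.
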